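# Hybrid Contracts in a Creator Economy: The Optimal Trade-off between Return-based and Feature-based Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Karimireddy, Jiao and Jordan (2023) gave a regret rate of $T^{2/3}$ for return-based contracts, observed that feature-based contracts earn more but are harder to learn, and asked how to combine the two optimally. We answer this question in their full-recommendation model, where $K$ creators know the distribution of returns and best respond exactly to a common contract. The platform may post *hybrid* contracts, whose payment is any $[0,1]$-valued function of the content and its realized return.

Without any smoothness assumption, the regret against the best return-based contract drops to $\mathcal O(K\log\log T+K^4\log 2K)$, and the first term is optimal. For fixed $K\ge2$, with Lipschitz mean returns and costs in fixed dimension $d$, we determine the trade-off up to constant factors. If the regret against the best return-based contract must be at most $B$, where $\log\log T\lesssim B\le T^{d/(d+1)}$, then the optimal regret against the best feature-based contract is $\Theta(TB^{-1/d})$. Without smoothness, the largest learnable fraction of the optimal utility is exactly $1/H_K$, where $H_K$ is the harmonic number.

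## 1 Introduction

A platform can pay a creator a share of the return that her content generates, or a price determined by its features. Zhu et al. (2023a) introduced an online learning model for both kinds of contract. When creators best respond and all content is recommended, they found a tension: revenue shares are learned faster, while a rich family of feature-based contracts has a higher optimum. They suggested starting with the former and later switching to the latter, and left the optimal combination as an open problem at the end of their Section 4.

Their model contains an asymmetry of information. The platform sees only noisy returns, whereas each creator optimizes against the *expected* return, and her choice is observed without noise. A contract that mixes a share with a fixed payment can therefore ask a creator to compare a mean return with a known amount.

Two obstacles stand in the way of using this. There may be infinitely many contents worth asking about, and each question can cost a constant amount of utility. Moreover, all creators face the same contract, so an offer meant for one can attract another. We determine how far the regret can be reduced despite these obstacles.

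### 1.1 Main Results

We evaluate one algorithm against two benchmarks:

- **Return-based benchmark.** $\mathsf{Regret}_{\mathsf r}$ is the regret against the best fixed revenue share.
- **Feature-based benchmark.** $\mathsf{Regret}_{\mathsf f}$ is the regret against the best of all feature-based contracts, with no parametric restriction.

**Theorem 1 (Informal).** *Assume full recommendation and exact best responses, and allow hybrid contracts.*

1. *The minimax value of $\mathsf{Regret}_{\mathsf r}$ is $\Theta(K\log\log T)$, up to an additive term that depends only on $K$.*
2. *Fix $K\ge 2$ and $d$, and let mean returns and costs be Lipschitz on a subset of $[0,1]^d$. Under the constraint $\mathsf{Regret}_{\mathsf r}\le B$, with $\log\log T\lesssim B\le T^{d/(d+1)}$, the minimax value of $\mathsf{Regret}_{\mathsf f}$ is $\Theta(TB^{-1/d})$. Without the constraint it is $\Theta(T^{d/(d+1)})$. Algorithms that only switch between the two pure families have worst-case $\mathsf{Regret}_{\mathsf f}=\Omega(T^{(d+1)/(d+2)})$.*
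3. *Without smoothness, a $1/H_K$ fraction of the feature-based optimum can be guaranteed up to a sublinear loss, and no larger fraction can.*

Two conclusions follow for this model:

- The rate $T^{2/3}$ comes from restricting the contracts that the platform *posts*. Competing with the best revenue share has the same dependence on $T$ as pricing one item for a buyer with a fixed value.
- The trade-off is caused by creators imitating each other. It persists when returns are linear, deterministic and known, and it requires at least two creators.

### 1.2 Related Work

**Online contract design.** Ho et al. (2016) studied repeated contracts with hidden actions. Zhu et al. (2023b) proved the rate $\widetilde\Theta(T^{2/3})$ for linear contracts, and Ai et al. (2026) proved the rate $\widetilde\Theta(T^{m/(m+1)})$ for general contracts with $m$ outcomes. In these works the principal observes a random outcome but not the action.

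**Observable actions.** Dogan et al. (2023) and Scheid et al. (2024) study a principal who sees the agent's action and offers action-dependent incentives. Scheid et al. find the incentives by binary search, but estimate the principal's rewards from samples, with worst-case regret $\widetilde{\mathcal O}(\sqrt T)$. Our algorithms obtain the mean returns from the creators' choices as well. Eliciting an expectation through a choice between a sure and a random payment is a classical idea (Savage, 1971).

**Pricing with exact feedback.** Kleinberg and Leighton (2003) proved the $\Theta(\log\log T)$ rate for a buyer with a fixed value. We use their lower bound and their idea of squaring the step size in a one-sided search. The closest upper bound to Theorem 2 is due to Dütting et al. (2023), who learn the best linear contract with regret $\mathcal O(\log\log T)$ when each round reveals the *exact expected utility*. Our platform has no such feedback.

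We also borrow shortest-path descriptions of incentive-compatible payments (Rochet, 1987), simultaneous price adjustments (Demange et al., 1986), discounts that repair approximate incentive constraints (see Balcan et al., 2005), and the harmonic bound for a single price (Guruswami et al., 2005).

**Regret trade-offs.** Pareto frontiers for regret have been studied by Lattimore (2015) and Marinov and Zimmert (2021). Hiding a small perturbation from best-response queries is a standard technique, used for contracts by Dütting et al. (2024). Our construction hides a content that one creator finds slightly harder to imitate.

## 2 Problem Formulation

### 2.1 Notation

Let $[K]=\{1,\dots,K\}$, $a_+=\max\{a,0\}$ and $H_K=\sum_{k\le K}1/k$. The norm $\|\cdot\|$ is the supremum norm, $\mathbf 1$ is the all-ones vector, and $\mathbb 1_A$ is an indicator. Logarithms have base two, and $T\ge16$.

### 2.2 Single-round interaction

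We use the full-recommendation model of Zhu et al. (2023a, Section 4). We normalize the total return over all users to $[0,1]$ and make the option of producing nothing explicit.

- *Content.* The known set $\mathcal C$ contains a null content $0$. Content $c$ has a random return $R(c)\in[0,1]$ with mean $r(c)$, and $R(0)=0$.
- *Creators.* Creator $k$ has a cost $l_k:\mathcal C\to[0,1]$ with $l_k(0)=0$. Her surplus is $v_k=r-l_k$.
- *Contract.* A hybrid contract is a map $f:\mathcal C\times[0,1]\to[0,1]$, common to all creators. It may pay for null content. It is *return-based* with share $\alpha\in[0,1]$ if $f(c,R)=\alpha R$, and *feature-based* if $f(c,R)=g(c)$.
- *Response.* Let $\bar f(c)=\mathbb E f(c,R(c))$. Creator $k$ produces a maximizer $c_k$ of $\bar f-l_k$. The platform's utility is $\sum_k (r(c_k)-\bar f(c_k))$.

We assume that best responses to return-based contracts exist. The platform may post any contract that admits best responses, which includes every contract that pays for only finitely many contents. The tie-breaking rule is part of the instance, and our upper bounds hold for every rule.

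Let $u_{\mathsf r}(\alpha)$ and $u_{\mathsf f}(g)$ be the suprema of the utility over best responses, and set
$$U_{\mathsf r}=\sup_\alpha u_{\mathsf r}(\alpha),\qquad U_{\mathsf f}=\sup_g u_{\mathsf f}(g).$$
Since $\bar f$ is itself feature-based, no hybrid contract earns more than $U_{\mathsf f}$. In particular, $U_{\mathsf r}\le U_{\mathsf f}$.

### 2.3 Multi-round interaction

The platform knows neither the costs nor the distribution of returns. In round $t$ it posts a contract, observes each creator's content and its independently drawn return, and makes the payments. Writing $u_t$ for its utility in that round, we define
$$\mathsf{Regret}_{\mathsf r}=TU_{\mathsf r}-\mathbb E\sum_{t=1}^Tu_t,\qquad \mathsf{Regret}_{\mathsf f}=TU_{\mathsf f}-\mathbb E\sum_{t=1}^Tu_t .$$
All lower bounds apply to randomized algorithms.

## 3 Learning with Hybrid Contracts

### 3.1 Return-based benchmark

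An *assignment* $(x_1,\dots,x_K)\in\mathcal C^K$ has the *menu* $X=\{0,x_1,\dots,x_K\}$. A payment vector $p:X\to\mathbb R$ is *$e$-feasible* if $p(0)=0$ and
$$p(x_k)-l_k(x_k)\ge p(y)-l_k(y)-e\qquad\text{for all }k\in[K],\ y\in X .$$
It is *feasible* if this holds with $e=0$. When feasible vectors exist, there is a least one, denoted $p^\star$ (Lemma 1).

Our starting point is that the contents produced at one share, once repriced, dominate a whole interval of lower shares.

**Proposition 1.** *Let $0\le\beta<\alpha\le\beta+(1-\beta)/(2K)$, and let $x_k$ be a best response of creator $k$ to the share $\alpha$. Then*
$$u_{\mathsf r}(\beta)\le\sum_{k}\big(r(x_k)-p^\star(x_k)\big)-\sum_k\big|p^\star(x_k)-\beta r(x_k)\big| .$$

The proof is in Appendix A. Thus a grid of shares that does not depend on $T$ has no discretization error. Set
$$\delta_i=\Big(1-\frac1{4K}\Big)^i,\qquad \alpha_i=1-\delta_i,\qquad J_i=[\alpha_i,\alpha_{i+1}]\qquad(i\ge0).$$
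*Level $i$* competes with the shares in $J_i$ using the contents produced at the share $\alpha_{i+2}$.

> **Algorithm 1: Learning against the return-based benchmark**
>
> **Input:** The horizon $T$, and a fallback contract $g_0$ known to earn at least $u_0$. By default, $g_0=0$ and $u_0=0$.
>
> 1. Give each level $i$ the index $I_i=K\delta_i$.
> 2. Among the levels not yet closed, select one with the largest index $I_i$. If $u_0\ge I_i$, post $g_0$ in all remaining rounds.
> 3. If level $i$ is selected for the first time, *open* it (Lemma 3) and set $\xi_i=\delta_i/(100K^3)$. Otherwise *refine* it (Lemma 4) and replace $\xi_i$ by $\xi_i^2$. Either step yields estimates $\hat r,\hat p$ of $r,p^\star$ on the level's menu, with error at most $e=\xi_i^4/(12K^2)$.
> 4. Compute
> $$\hat V=\sum_k(\hat r(x_k)-\hat p(x_k)),\qquad \hat\sigma=\min_{\beta\in J_i}\sum_k|\hat p(x_k)-\beta\hat r(x_k)|,$$
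> and store a minimizer $\hat\beta$.
> 5. Build a contract that earns at least $\hat V-6K^2e$ (Lemma 2). If this guarantee exceeds $u_0$, update $g_0$ and $u_0$.
> 6. If $\hat\sigma\ge10K^2e$ or $\xi_i^4\le1/T$, close the level. Otherwise set $I_i=\hat V+4Ke$. Return to step 2.

**Theorem 2.** *There are absolute constants $C,c>0$ such that, on every instance, Algorithm 1 satisfies*
$$\mathsf{Regret}_{\mathsf r}\le C\,(K\log\log T+K^4\log 2K).$$
*Conversely, every algorithm has $\mathsf{Regret}_{\mathsf r}\ge cK\log\log T$ on some instance with one non-null content.*

The proof is in Appendix B.

**Remark 1.** The algorithm is deterministic and uses realized returns only to settle payments. Its bound does not depend on the size or dimension of $\mathcal C$. The coefficient of $\log\log T$ is linear in $K$ because the losses from failed experiments telescope across levels.

### 3.2 Feature-based benchmark

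Sublinear regret against $U_{\mathsf f}$ requires some regularity, as Section 4 shows. We place it on the returns and costs, so best responses may still be discontinuous.

**Assumption 1.** *The set $\mathcal C\subset[0,1]^d$ is compact, the null content is the origin, and $r,l_1,\dots,l_K$ are 1-Lipschitz.*

Two kinds of *probe* are available at a content $y\neq0$. Paying a fixed amount $z$ for $y$ and nothing else compares $l_k(y)$ with $z$. Paying $R$ for $y$, $z$ for null content and nothing else compares $v_k(y)_+$ with $z$.

> **Algorithm 2: Learning against both benchmarks**
>
> **Input:** The horizon $T$ and a depth $n$.
>
> 1. For $j=0,\dots,n$, choose a point of $\mathcal C\setminus\{0\}$ in each dyadic cube of side $2^{-j}$ that contains one. At each chosen point, estimate all $l_k$ and $(v_k)_+$ to within $2^{-j}$ by probing, starting from the estimates in the parent cube.
> 2. From the estimates at depth $n$, compute a contract $g_0$ and a guarantee $u_0$ (Lemma 5).
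> 3. Run Algorithm 1 with this fallback.

**Theorem 3.** *Fix $d\ge1$ and $K\ge2$, and consider the instances satisfying Assumption 1. There are constants $C,c>0$, depending only on $d$ and $K$, with the following properties.*

1. *If $C\log\log T\le B\le T^{d/(d+1)}$, then for a suitable depth, Algorithm 2 satisfies on every instance*
$$\mathsf{Regret}_{\mathsf r}\le B\qquad\text{and}\qquad\mathsf{Regret}_{\mathsf f}\le C\,TB^{-1/d}.$$
2. *If $B\ge1$ and an algorithm has $\mathsf{Regret}_{\mathsf r}\le B$ on every instance, then $\mathsf{Regret}_{\mathsf f}\ge c\,TB^{-1/d}$ on some instance. This holds even for $\mathcal C=[0,1]^d$ with known, linear, deterministic returns.*

*In particular, the minimax value of $\mathsf{Regret}_{\mathsf f}$ is $\Theta(T^{d/(d+1)})$.*

The proof is in Appendix C. The hard instances of Theorem 2 satisfy Assumption 1, so budgets $B=o(\log\log T)$ cannot be met. The two theorems therefore describe the entire frontier.

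The pure families cannot attain these rates.

**Theorem 4.** *Fix $d\ge1$ and $K\ge2$. The following lower bounds hold in the worst case over instances satisfying Assumption 1, with Bernoulli returns and ties broken by a fixed priority order.*

1. *An algorithm that posts only return-based contracts has $\mathsf{Regret}_{\mathsf r}=\Omega(T^{2/3})$.*
2. *An algorithm that posts, in each round, either a return-based or a feature-based contract has $\mathsf{Regret}_{\mathsf f}=\Omega(T^{(d+1)/(d+2)})$.*

The proof is in Appendix D.

**Remark 2.** Part 1 is the rate stated by Zhu et al. (2023a). We include a proof to confirm that it holds under exactly the feedback used in Theorem 2. Part 2 covers every adaptive rule for switching between the two families.

## 4 Feature-based Benchmark without Smoothness

When Assumption 1 is dropped, we can still identify exactly what fraction of $U_{\mathsf f}$ is learnable.

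**Theorem 5.** *There is an algorithm that, on every instance, satisfies*
$$\sum_{t=1}^Tu_t\ge TU_{\mathsf f}/H_K-\mathcal O(K^3\log T).$$
*Conversely, for every algorithm and every $T$, there is an instance with finite $\mathcal C$ and known deterministic returns on which $U_{\mathsf f}=H_K$ and $\mathbb E\sum_t u_t\le T+1$.*

The proof is in Appendix E. For $K=1$ the theorem gives $\mathsf{Regret}_{\mathsf f}=\mathcal O(\log T)$, so the condition $K\ge2$ in Theorem 3 is necessary. For $K\ge2$ it shows that the worst-case $\mathsf{Regret}_{\mathsf f}$ is linear without smoothness.

## 5 Discussions and Conclusion

Under full recommendation and exact best responses, hybrid contracts reduce the regret against the best revenue share from order $T^{2/3}$ to order $\log\log T$. For Lipschitz instances with at least two creators, improving on that benchmark has a price, described by the frontier $\mathsf{Regret}_{\mathsf r}\cdot\mathsf{Regret}_{\mathsf f}^{\,d}\asymp T^d$. Three questions remain.

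- Our upper bounds rely on creators who know the mean returns and react myopically to very small changes in payment. They do not cover approximate or forward-looking responses.
- We have not optimized the additive term in Theorem 2, the dependence on $K$ in Theorem 3, or the computation in Algorithm 2.
- With partial recommendation, a creator's return depends on her competitors. We do not know an analogue of Proposition 1 in that setting.

## Appendix A: Preliminaries and Proof of Proposition 1

For a contract $f$, let $q=r-\bar f$ be the platform's utility per content. Creator $k$ maximizes $v_k-q$, and $q(0)\le0$. Hence her choice $c$ satisfies
$$q(c)\le v_k(c)\qquad\text{and}\qquad q(c)\le q(c')+v_k(c)-v_k(c')\quad\text{for all }c'.\tag{1}$$
If $z$ and $x$ are her best responses to shares $\beta<\alpha$, adding the two optimality conditions gives $r(z)\le r(x)$.

**Lemma 1.** *If an assignment has a feasible vector, it has a least one $p^\star$, and every $e$-feasible $p$ satisfies $p\ge p^\star-Ke$.*

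*Proof.* Feasible vectors are nonnegative, and their pointwise infimum $p^\star$ is feasible. Draw an arc $x_k\to y$ whenever the constraint for $(k,y)$ is tight at $p^\star$. Every content has a path to $0$, since otherwise we could slightly lower $p^\star$ on all contents without one. Along each arc, $(p-p^\star)(x_k)\ge(p-p^\star)(y)-e$. A shortest path has at most $K$ arcs. ∎

**Lemma 2.** *Let $e>0$. Suppose the platform knows an assignment, an $e$-feasible $\hat p$, and an estimate $\hat r$ with $\hat r(0)=0$ and $|\hat r-r|\le e$ on $X$. It can then compute a feature-based contract $g$ that earns at least*
$$\sum_k(\hat r(x_k)-\hat p(x_k))-3K^2e$$
*under any tie-breaking. Moreover, $g(c)<r(c)$ whenever $g(c)>0$.*

*Proof.* Put $\hat q=\hat r-\hat p$. List the contents of $X$ with $\hat q>3Ke$ as $y_1,y_2,\dots$ in nondecreasing order of $\hat q$. Set $g(y_j)=\hat p(y_j)+2je$, and $g=0$ elsewhere. Then
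$$r(y_j)-g(y_j)\ge\hat q(y_j)-3Ke>0.$$
If $x_k=y_j$, then $g(y_j)-l_k(y_j)\ge e>0$. Thus $g$ takes values in $[0,1]$, and creator $k$ strictly prefers $y_j$ to every unpaid content. She also prefers it by at least $e$ to each $y_i$ with $i<j$. She therefore yields at least $\hat q(x_k)-3Ke$. Every other creator yields at least $0\ge\hat q(x_k)-3Ke$. ∎

**Proof of Proposition 1.** The vector $\alpha r$ is feasible, so $p^\star$ exists. Let $z_k$ be any best responses to $\beta$, and set
$$G=\bigcup_k[r(z_k),r(x_k)],\qquad D=\sum_k(r(x_k)-r(z_k)).$$
With $|\cdot|$ denoting length, define
$$p(y)=\beta r(y)+(\alpha-\beta)\,\big|G\cap[0,r(y)]\big|.$$
As a function of $r(y)$, this has slope between $\beta$ and $\alpha$ everywhere, and slope $\alpha$ on each interval $[r(z_k),r(x_k)]$.

We claim that $p$ is feasible. If $r(y)\ge r(z_k)$, then
$$p(x_k)-p(y)\ge\alpha(r(x_k)-r(y))\ge l_k(x_k)-l_k(y).$$
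If $r(y)<r(z_k)$, the optimality of $x_k$ at $\alpha$ and of $z_k$ at $\beta$ gives
$$p(x_k)-p(y)\ge\alpha(r(x_k)-r(z_k))+\beta(r(z_k)-r(y))\ge l_k(x_k)-l_k(y).$$

Hence $p^\star\le p\le\beta r+(\alpha-\beta)D$. The right side of the proposition equals
$$(1-\beta)\sum_kr(x_k)-2\sum_k\big(p^\star(x_k)-\beta r(x_k)\big)_+ .$$
The subtracted term is at most $2K(\alpha-\beta)D\le(1-\beta)D$. The expression is therefore at least $(1-\beta)\sum_kr(z_k)$. ∎

## Appendix B: Proof of Theorem 2

### Upper bound

Fix a level $i$, and write $\delta=\delta_i$ and $\alpha=\alpha_{i+2}$. Every $\beta\in J_i$ satisfies
$$\frac{\delta}{8K}\le\alpha-\beta\le\frac{1-\beta}{2K}.\tag{2}$$
The *shortfall* of a round spent on this level is $(I_i-u_t)_+$, where $I_i$ is the index when the level was selected. All estimates below are zero at the null content.

**Lemma 3 (Opening).** *For any $e\in(0,1)$, the platform can find best responses $x_k$ to $\alpha$ and estimate $r$ and $p^\star$ on their menu to within $e$. The total shortfall is $\mathcal O(K^3\delta\log(2K/(e\delta)))$.*

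*Proof.* Post the share $\alpha$ once and record the $x_k$. Let $\omega=e\delta/(12K)$ and $\bar l_k=\min\{l_k,r\}$. Since $l_k(x_k)\le\alpha r(x_k)$, we have $\bar l_k(x_k)=l_k(x_k)$.

For each $k$ and $y\in X\setminus\{0\}$, pay $sR$ for $y$ and nothing else. Whether creator $k$ produces $y$ compares $sr(y)$ with $\bar l_k(y)$. Bisection on $s\in[0,1]$ gives $s_k(y)$ with
$$0\le\bar l_k(y)-s_k(y)r(y)\le\omega.$$

Next, for $y=x_k\ne0$, pay $s_k(y)R+\delta(1-R)$ for $y$, pay $\delta z$ for null content, and pay nothing else. If creator $k$ produces $y$, then $z\le1-r(y)$. Otherwise $z\ge1-r(y)-\omega/\delta$. Bisection on $z\in[0,1]$ determines $r$ on $X$ to within $2\omega/\delta$, and hence every $\bar l_k$ to within $3\omega/\delta$.

Because $p^\star\le\alpha r\le r$, the vector $p^\star$ is also feasible for the costs $\bar l_k$. Let $\hat p$ be the least vector that is $6\omega/\delta$-feasible for the estimated costs. Then $\hat p\le p^\star$. Also, $\hat p$ is $12\omega/\delta$-feasible for $\bar l$, and hence for $l$. Lemma 1 gives $\hat p\ge p^\star-e$.

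There are $\mathcal O(K^2\log(1/\omega))$ rounds. Each has utility at least $-K\delta$, and the index is $K\delta$. ∎

Let $\rho_k(j)$ be the mean return of a best response of creator $k$ to $\alpha_j$. If level $j-2$ is ever opened, use the response recorded there. This sequence is nondecreasing in $j$. Set $\Gamma_{0,k}=1$ and $\Gamma_{i,k}=\rho_k(i+2)-\rho_k(i-1)$ for $i\ge1$. Telescoping gives
$$\sum_{i\ge0}\Gamma_{i,k}\le4.\tag{3}$$

Suppose that step 6 does not close the level, and write $\xi=\xi_i$. Since $\hat\sigma<10K^2e$ and $12K^2e=\xi^4$,
$$|p^\star-\hat\beta r|\le\xi^4\ \text{ on }X,\qquad I_i\le(1-\hat\beta)\sum_kr(x_k)+2K\xi^4.\tag{4}$$

**Lemma 4 (Refinement).** *Assume (4) and $\xi\le\delta/(100K^3)$. The platform can estimate $r$ and $p^\star$ on $X$ to within $\xi^8/(12K^2)$, with total shortfall at most $54\sum_k\Gamma_{i,k}+\mathcal O(K^3\xi)$.*

*Proof.* Put $\eta=\xi^2$, $h_n=\eta\xi^n$ and $\zeta=h_9/2$. For each of the two shares $s\in\{\hat\beta+\eta,\hat\beta+2\eta\}$, we measure the vector
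$$b^\star=sr-p^\star .$$
The two measurements will determine both $r$ and $p^\star$.

**Contracts used.** For a deduction $b:X\to[-\eta,3\eta]$, pay $sR+4\eta-b(y)$ for $y\in X$, and nothing outside $X$. By (2), $\hat\beta+7\eta\le\alpha$, so payments lie in $[0,1]$. Null content is paid a positive amount, so all creators choose from $X$. Define
$$\lambda_k(y)=\big(sr(x_k)-l_k(x_k)\big)-\big(sr(y)-l_k(y)\big),\qquad m_k^b(y)=\lambda_k(y)+b(y)-b(x_k).$$
Creator $k$ chooses a content that minimizes the *margin* $m_k^b$. Since $m_k^b(x_k)=0$, her choice has nonpositive margin.

Call $y$ *harmless* for $k$ if $\lambda_k(y)\le5\eta^2$. All margins at $b^\star$ are nonnegative, so (4) gives
$$\lambda_k(y)\ge b^\star(x_k)-b^\star(y)\ge(s-\hat\beta)(r(x_k)-r(y))-2\eta^2 .$$
Hence a harmless $y$ satisfies $r(x_k)-r(y)\le7\eta$.

Call $b$ *stable* if it meets the following conditions:

- $b(0)=0$ and $b\ge-\eta^2$;
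- every margin is at least $-\zeta$;
- $y$ is harmless for $k$ whenever $m_k^b(y)\le0$.

For stable $b$, the vector $sr-b$ is $\zeta$-feasible. Lemma 1 and (4) then give
$$b\le b^\star+K\zeta\le2\eta+\eta^2+K\zeta.\tag{5}$$

**Finding a stable deduction.** Write $s=\theta\hat\beta+(1-\theta)\alpha$ with $\theta\in[0,1]$. The vector $\theta p^\star+(1-\theta)\alpha r$ is feasible. Thus $b^0=\theta(\hat\beta r-p^\star)$ has nonnegative margins, and $\|b^0\|\le\eta^2$. In particular, $\lambda_k\ge-2\eta^2$.

For each $k$ and $y\ne x_k$, post $b(x_k)=0$, $b(y)=-z$, and $b=3\eta^2$ elsewhere, with $|z|\le2\eta^2$. Creator $k$ chooses $y$ if $z>\lambda_k(y)$, and $x_k$ if $z<\lambda_k(y)$. Bisection gives estimates with
$$0\le\hat\lambda_k(y)-\min\{\lambda_k(y),2\eta^2\}\le\zeta .$$
This takes $\mathcal O(K^2\log(1/\xi))$ rounds. Within each round the deductions differ by at most $5\eta^2$, so every creator's choice is harmless.

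Now choose $b$ with $b(0)=0$, $\|b\|\le\eta^2$, and $b(x_k)-b(y)\le\hat\lambda_k(y)$ for all these pairs. Such a vector exists because $b^0$ qualifies. Its margins are at least $-\zeta$, and a nonpositive margin implies $\lambda_k(y)\le2\eta^2$. So $b$ is stable.

**Lowering the payments.** For $h=h_1,\dots,h_9$ in turn, perform the following *descent*. Start with $A=X\setminus\{0\}$. While $A\neq\emptyset$, post the deduction $b+2h\mathbb 1_A$. Say that creator $k$ *exits* if $x_k\in A$ and she chooses a content outside $A$.

- If nobody exits, replace $b$ by $b+h\mathbb 1_A$.
- Otherwise, leave $b$ unchanged and remove $x_k$ from $A$ for every exiting creator $k$.

For stable $b$, (5) shows that the posted deduction lies in $[-\eta,3\eta]$.

Stability is preserved. The only margins that decrease are those with $x_k\in A$ and $y\notin A$. If nobody exits, such a creator chose some $y'\in A$, so
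$$m_k^b(y)-2h\ge m_k^b(y')\ge-\zeta.$$
Her updated margin for $y$ is thus at least $h-\zeta>0$.

Any choice other than an exit has nonpositive margin at $b$ as well, and is therefore harmless. Each creator exits at most once per descent.

If $k$ exits to $y$, then $m_k^b(y)\le2h$. Together with $m_k^{b^\star}(y)\ge0$, this gives
$$(b^\star-b)(x_k)\le(b^\star-b)(y)+2h .$$
Both deductions stay fixed for the rest of the descent, and $y$ is either null or was removed earlier. By induction on the order of removal, $b^\star-b\le2Kh$ when the descent ends.

Descent $n$ therefore starts with $b^\star-b\le4Kh_{n-1}$. This also holds for $n=1$, since initially $b^\star-b\le2\eta+2\eta^2$. The sets $A$ are nested, so (5) bounds the number of updates by $4K/\xi+K$. At most $K$ rounds contain an exit. Each descent thus lasts at most $6K/\xi$ rounds, and at the end $\|b-b^\star\|\le2K\eta\xi^9$.

**The estimates.** Let $b_1,b_2$ be the final deductions for the two shares, and set
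$$\hat r=(b_2-b_1)/\eta,\qquad\hat p=(\hat\beta+\eta)\hat r-b_1 .$$
Both errors are at most $6K\xi^9\le\xi^8/(12K^2)$.

**The shortfall.** By (4), a round with choices $y_k$ has shortfall at most
$$9K\eta+\sum_k(r(x_k)-r(y_k))_+ .$$
There are $\mathcal O(K^2\log(1/\xi)+K/\xi)$ rounds. The first term and all harmless choices therefore contribute $\mathcal O(K^3\xi)$ in total.

It remains to bound the loss when $k$ exits to $y$. Suppose $i\ge1$, let $\gamma=\alpha_{i-1}$, and let $w$ be the best response defining $\rho_k(i-1)$. Since deductions differ by at most $4\eta$,
$$\begin{aligned}
sr(y)-l_k(y)+4\eta&\ge sr(x_k)-l_k(x_k),\\
\alpha r(x_k)-l_k(x_k)&\ge\alpha r(w)-l_k(w),\\
\gamma r(w)-l_k(w)&\ge\gamma r(y)-l_k(y).
\end{aligned}$$
Adding these gives
$$(s-\gamma)(r(x_k)-r(y))\le(\alpha-\gamma)\Gamma_{i,k}+4\eta.$$
The grid gaps decrease, so $\alpha-\gamma\le3(s-\gamma)$. Also $s-\gamma\ge\delta/(4K)$. Hence
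$$r(x_k)-r(y)\le3\Gamma_{i,k}+\xi.$$
For $i=0$ this inequality is trivial. Each creator exits at most 18 times over the two shares, which proves the lemma. ∎

**Combining the levels.** In step 5, $\hat p$ is $2e$-feasible, so Lemma 2 gives the stated guarantee. Proposition 1 and (2) give
$$\sup_{\beta\in J_i}u_{\mathsf r}(\beta)\le\hat V-\hat\sigma+4Ke .$$
Thus a closed level has $\sup_{J_i}u_{\mathsf r}\le u_0+1/T$. Every other level has $\sup_{J_i}u_{\mathsf r}\le I_i$, which for unopened levels follows from $u_{\mathsf r}(\beta)\le K(1-\beta)$.

Let $U$ be the maximum of $U_{\mathsf r}$ and the initial $u_0$. The intervals $J_i$ cover $[0,1)$, and $u_{\mathsf r}(1)=0$. So whenever the algorithm explores a level, its index is at least $U-1/T$. If the algorithm commits to the fallback, then $u_0\ge U-1/T$. The regret against $U$ is therefore at most one plus the total shortfall.

Each level is refined at most $\log\log T$ times, and its successive values of $\xi$ sum to $\mathcal O(\delta_i/K^3)$. We also have $\sum_i\delta_i\log(2K/\delta_i)=\mathcal O(K\log2K)$. Lemmas 3 and 4, together with (3), now give for every $T'\le T$
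$$\sum_{t\le T'}(U-u_t)\le216K\log\log T+\mathcal O(K^4\log2K).\tag{6}$$

### Lower bound

Kleinberg and Leighton (2003) prove the following. Suppose a buyer's value $v$ is drawn once, uniformly from $[0,1]$, and a seller sees only whether each posted price is at most $v$. Then every randomized pricing strategy has expected regret $\Omega(\log\log T)$ against $Tv$.

Take $\mathcal C=\{0,\mathbf 1\}$, $R(\mathbf 1)=1$ and $l_k(\mathbf 1)=1-v$ for all $k$, with ties broken toward $\mathbf 1$. Then $U_{\mathsf r}=Kv$. Under a contract $f$, the creators produce $\mathbf 1$ exactly when $v\ge\pi$, where
$$\pi=1-f(\mathbf 1,1)+f(0,0).$$
The platform earns at most $K\pi$ in that case, and at most zero otherwise. It therefore simulates a pricing strategy, and its regret is at least $K$ times the seller's. ∎

## Appendix C: Proof of Theorem 3

### Upper bound

**Lemma 5.** *Let $Y\ni0$ be finite, and suppose all $l_k$ and $(v_k)_+$ are known on $Y$ to within $\epsilon>0$. The platform can compute a feature-based contract and a lower bound $u_0$ on its utility such that*
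$$u_0\ge\sum_k(r(x_k)-p(x_k))-26K^2\epsilon$$
*for every assignment in $Y$ and every $4\epsilon$-feasible $p$.*

*Proof.* Define
$$\tilde r=\min_k\big(l_k+(v_k)_+\big)=\max\{r,\min_kl_k\}.$$
The platform has an estimate $\hat r$ of $\tilde r$ with error at most $2\epsilon$ and $\hat r(0)=0$. Maximize $\sum_k(\hat r(x_k)-\hat p(x_k))$ over assignments in $Y$ and vectors $\hat p$ that are $6\epsilon$-feasible for the estimated costs. Every pair in the statement is a candidate, and $\tilde r\ge r$. So the maximum is at least $\sum_k(r(x_k)-p(x_k))-2K\epsilon$.

The maximizer is $8\epsilon$-feasible for the true costs. Apply Lemma 2 with $e=8\epsilon$ and with $\tilde r$ in place of $r$. This loses $24K^2\epsilon$.

Finally, a content $c$ chosen by creator $k$ under the resulting contract $g$ satisfies $l_k(c)\le g(c)$. Thus either $l_k(c)=0$ or $l_k(c)<\tilde r(c)$. Both cases force $\tilde r(c)=r(c)$, so the guarantee holds for the true returns. ∎

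In Algorithm 2, the parent's estimate is within $4\cdot2^{-j}$ of the value needed at depth $j$. Two probes reduce the error to $2^{-j}$. Step 1 therefore takes at most $8K2^{nd}$ rounds, each with regret at most $2K$.

Let $\epsilon=2^{-n}$, and let $Y$ consist of $0$ and the points chosen at depth $n$. Consider any feature-based $g$ with best responses $c_k$, and put $p_k=g(c_k)-g(0)$. If $c_j$ and $c_k$ lie in the same cube, their incentive constraints and the Lipschitz condition give $|p_j-p_k|\le\epsilon$.

Let $x_k$ be the chosen point in the cube of $c_k$, or $0$ if $c_k=0$. For each assigned content $x$, set $p(x)=p_j$ for some $j$ with $x_j=x$, and set $p(0)=0$. Each payment, cost and return changes by at most $\epsilon$. Hence $p$ is $4\epsilon$-feasible and loses at most $2K\epsilon$ in utility. Lemma 5 gives $u_0\ge U_{\mathsf f}-28K^2\epsilon$.

Writing $\Lambda$ for the right side of (6), we obtain
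$$\mathsf{Regret}_{\mathsf r}\le16K^22^{nd}+\Lambda,\qquad\mathsf{Regret}_{\mathsf f}\le16K^22^{nd}+\Lambda+28K^22^{-n}T .$$
For large enough $C$, we have $B\ge\max\{2\Lambda,32K^2\}$. Choose the largest $n$ with $16K^22^{nd}\le B/2$. Then $2^{-n}\le2(32K^2/B)^{1/d}$. Since $B\le TB^{-1/d}$ in the stated range, part 1 follows.

### Lower bound

Let $\mathcal C=[0,1]^d$ and $\nu=1/10$. Returns are deterministic. In the *base instance*, $r$, $v_1$ and $v_2$ depend only on the first coordinate, and interpolate linearly between the following values.

| First coordinate | $0$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| $r$ | $0$ | $4\nu$ | $6\nu$ | $8\nu$ |
| $v_1$ | $0$ | $3\nu$ | $3\nu$ | $5\nu$ |
| $v_2$ | $0$ | $2\nu$ | $2\nu$ | $2\nu$ |

Set $v_k=0$ for $k\ge3$, and $l_k=r-v_k$. The return is linear, and the costs are nonnegative and $8\nu$-Lipschitz.

Suppose creators 1 and 2 choose $c$ and $c'$ under some contract. By (1), the other creators yield at most zero, and the utility is at most
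$$q(c)+q(c')\le v_1(c)+2v_2(c')-v_1(c')\le v_1(c)+\nu .$$
This is at most $6\nu$, and at most $4\nu$ if $c\in Z=[1/2,3/4]^d$. At the share $1/2$, first coordinates $1$ and $1/2$ are best responses of creators 1 and 2, and they yield $6\nu$. Hence $U_{\mathsf r}=U_{\mathsf f}=6\nu$.

If $\mathsf{Regret}_{\mathsf r}\le B$, creator 1 thus chooses from $Z$ at most $B/(2\nu)=5B$ times in expectation. Let $m=\lceil(10B)^{1/d}\rceil$, and take $m^d$ disjoint open cubes of side $1/(4m)$ in $Z$. For some cube $Q$, with probability at least $1/2$ creator 1 never chooses from $Q$.

Form a *perturbed instance* by adding $\nu\operatorname{dist}(c,\mathbb R^d\setminus Q)$ to $l_1(c)$. Assumption 1 still holds, and the cost at the center $a$ of $Q$ rises by $\epsilon=\nu/(8m)$. Consider the contract that pays $r(a)-2\nu$ for $a$, pays $4\nu-\epsilon$ for $\mathbf 1$, and pays nothing else. Then $a$ is a best response of creator 2. Creator 1 gets $\nu-\epsilon>0$ from either paid content, so $\mathbf 1$ is a best response for her. Thus $U_{\mathsf f}\ge6\nu+\epsilon$.

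Raising costs inside $Q$ preserves every best response outside $Q$. Let the perturbed instance retain these choices, and couple the algorithm's randomness in the two instances. With probability at least $1/2$ the two runs coincide, and then every round earns at most $6\nu$. No round ever earns more than $U_{\mathsf f}$. Since $m\le11B^{1/d}$,
$$\mathsf{Regret}_{\mathsf f}\ge\frac{\epsilon T}2\ge\frac{TB^{-1/d}}{1760}.$$

Finally, $\mathsf{Regret}_{\mathsf r}\le\mathsf{Regret}_{\mathsf f}$. A uniform bound $B\ge1$ on the latter must therefore satisfy $B\ge TB^{-1/d}/1760$. Together with part 1, this gives the minimax rate $T^{d/(d+1)}$. ∎

## Appendix D: Proof of Theorem 4

We use the change-of-measure argument of Auer et al. (2002). Consider a base instance and $N\ge8K$ alternatives indexed by contents $a$. Suppose that every allowed contract induces the same choices in all these instances. Suppose also that the only change in returns under alternative $a$ is an increase of $\epsilon$ in the Bernoulli mean of $a$, with all non-null means in $[1/24,1/3]$.

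Let $n_a$ count how often $a$ is produced. In the base instance, some $a$ has $\mathbb E n_a\le KT/N$, so $\mathbb P(n_a\ge T/2)\le1/4$. The KL divergence from the base history to the history under $a$ is $\mathcal O(\epsilon^2KT/N)$. If this is a sufficiently small constant, Pinsker's inequality gives $\mathbb P_a(n_a<T/2)\ge1/2$. Under alternative $a$, the expected number of rounds in which nobody produces $a$ is then at least $T/4$.

Below, $\nu=1/24$. Creators not otherwise specified have cost $8\nu$ for every non-null content, and by (1) they yield at most zero.

**Return-based contracts.** For $j\in[m]$, let
$$y_j=\Big(\frac13+\frac j{3m}\Big)\mathbf 1,\qquad\beta_j=\frac j{2m},\qquad r_j=r(y_j)=\frac{\nu}{1-\beta_j}.$$
Take $\mathcal C=\{0,y_1,\dots,y_m\}$, $r_0=0$, and $l_1(y_j)=\sum_{i\le j}\beta_i(r_i-r_{i-1})$. Alternative $y_j$ raises $r_j$ by $\epsilon=\nu/(4m)$ and recomputes the costs by the same formula. For $i\ge2$, the increments $r_i-r_{i-1}$ remain in $(0,3\nu/m]$, so Assumption 1 holds.

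At share $\alpha$, creator 1 gets $\sum_{i\le j}(\alpha-\beta_i)(r_i-r_{i-1})$ from $y_j$. Her set of best responses is therefore the same in all instances, and $y_j$ first becomes optimal at $\alpha=\beta_j$.

In alternative $y_j$, we have $U_{\mathsf r}\ge\nu+\epsilon/2$, while rounds without $y_j$ earn at most $\nu$. Taking $m$ to be a sufficiently large multiple of $T^{1/3}$ gives regret $\Omega(T^{2/3})$.

**Switching between the families.** Let $A\subset[1/3,2/3]^d$ be a grid of $m^d$ points with spacing $1/(3m)$, and take $\mathcal C=\{0,\mathbf 1\}\cup A$. Set
$$(r,l_1,l_2)=(6\nu,0,3\nu)\ \text{ at }\mathbf 1,\qquad(r,l_1,l_2)=(5\nu,8\nu,4\nu)\ \text{ on }A .$$
Alternative $a\in A$ raises $r(a)$ by $\epsilon=\nu/m$. Assumption 1 holds.

No creator chooses from $A$ under a return-based contract, and choices under feature-based contracts do not depend on $r$. So the choices agree across instances.

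In alternative $a$, paying $4\nu$ for $a$ alone shows that $U_{\mathsf f}\ge7\nu+\epsilon$. Now consider a round in which nobody produces $a$. If creator 2 chooses $\mathbf 1$, then (1) bounds the yield of each of the first two creators by $3\nu$. Otherwise it bounds their yields by $6\nu$ and $\nu$. The round thus has regret at least $\epsilon$. Taking $m$ to be a sufficiently large multiple of $T^{1/(d+2)}$ gives regret $\Omega(T^{(d+1)/(d+2)})$. ∎

## Appendix E: Proof of Theorem 5

**Upper bound.** Post the share $1$. Each creator produces a content $x_k$ of maximum surplus $w_k$, and (1) gives $U_{\mathsf f}\le\sum_kw_k$. Probe $Y=\{0,x_1,\dots,x_K\}$ to accuracy $1/T$, which takes $\mathcal O(K^2\log T)$ rounds, each losing at most $2K$. Then post the contract from Lemma 5. It suffices to exhibit an assignment in $Y$ and a feasible payment vector with utility at least $U_{\mathsf f}/H_K$.

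Order the creators so that $w_1\ge\dots\ge w_K$, and choose $j$ to maximize $jw_j$. Then $\sum_kw_k\le H_K\,jw_j$. If $w_j=0$, the null assignment suffices. Otherwise, assign $x_k$ to each $k\le j$ and null content to the others, and pay $r-w_j$ for each assigned non-null content. Creator $k$ gets $v_k(y)-w_j\le w_k-w_j$ from any such content $y$, with equality at her own when $k\le j$. This vector is therefore feasible, and it earns $jw_j$.

**Lower bound.** Let $\mathcal C=\{0\}\cup[N]$ with $N=K^3T^2$. In the base instance, every non-null content has return $1$ and costs creator $k$ exactly $1-1/k$. Under any contract, all producing creators choose contents with the same, minimal value of $q$. If there are $j$ such creators, one has index at least $j$, so (1) gives $q\le1/j$. Every round thus earns at most $1$.

Choose distinct $a_1,\dots,a_K\in[N]$ uniformly at random, and raise $l_j(a_k)$ to $1$ whenever $j\ne k$. Paying $1-1/k$ for each $a_k$ now extracts the entire surplus, so $U_{\mathsf f}=H_K$.

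As in Appendix C, the two runs coincide unless the base run produces some $a_k$. The base run produces at most $KT$ contents, so this has probability at most $K^2T/N$. Averaged over the choice of the $a_k$, the expected total utility is at most
$$T+KT\cdot\frac{K^2T}N=T+1 .$$
The same bound therefore holds for some fixed choice of $a_1,\dots,a_K$. ∎
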